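# Sharp thresholds for efficient estimation in the signed $\beta$-model with known or unknown sparsity parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast the status parameters of the signed $\beta$-model may grow before efficient estimation breaks down. Zhang and Wang (2025) obtained an efficient estimate when $\|\theta^*\|_\infty\le c\log n$ with $c<1/40$ and the sparsity parameters of the negative edges are essentially known. We show that the exact range is $c<1/2$ when these parameters are known, and $c<1/4$ when they are unknown and may vary from node to node. Within each range, a polynomial-time estimate attains the minimax sup-norm rate. Outside it, no estimate is uniformly consistent. Every linear functional of the estimate is asymptotically normal with the Cramér–Rao variance, subject in the second case to a regularity condition on the out-statuses involved. The results cover sparse networks with polylogarithmic degrees, and yield confidence intervals and false discovery rate (FDR) control for node ranking.

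## 1 Introduction

Nodes in a real network differ widely in how many links they form. The $\beta$-model (Chatterjee et al., 2011) and its directed version (Yan et al., 2016) describe this heterogeneity through node-specific parameters. Zhang and Wang (2025) extended them to directed networks with positive and negative edges. In their signed $\beta$-model, node $i$ has an out-status $\alpha_i$, an in-status $\beta_i$, and a sparsity parameter $\kappa_i$ that governs how often it sends negative edges.

Let $\theta^*$ collect the true statuses, and suppose $\|\theta^*\|_\infty\le L=c\log n$. The main result of Zhang and Wang (2025, Theorem 2) is that a one-step estimate has sup-norm error $O(e^{2L}\sqrt{\log n/n})$ and is efficient for any fixed number of coordinates. It requires $c<1/40$, and it requires every $\kappa_i$ to be supplied with error $O(e^{12L}\log n/n)$. The first requirement forces all expected positive degrees to be at least of order $n^{0.95}$. The second is out of reach unless many nodes share the same $\kappa_i$. In this paper, we find the exact range of $c$, with and without knowledge of the $\kappa_i$.

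**Contribution.** There are three main results.

First, for known $\kappa_i$, we extend efficient estimation from $c<1/40$ to $c<1/2$ and improve the rate to $e^{L}\sqrt{\log n/n}$. Normality holds for all linear functionals, however many coordinates they involve.

Second, we allow the $\kappa_i$ to be $n$ unrelated unknown parameters. The range is then $c<1/4$ and the rate is $e^{2L}\sqrt{\log n/n}$. Individual in-statuses are estimated as accurately as if the $\kappa_i$ were known, and we find the exact loss for the out-statuses. This loss disappears when the $\kappa_i$ follow a few separated patterns.

Third, matching lower bounds show that neither range and neither rate can be improved.

**Related works.** We know of no earlier improvement of the theorem of Zhang and Wang (2025). The closest recent results concern binary data. For the undirected $\beta$-model with vanishing edge probabilities, Feng, Jin, Tian and Yan (2026) prove normality of finitely many coordinates as soon as the corresponding degrees diverge. For the Bradley–Terry model with bounded parameters, Han et al. (2026) treat general comparison graphs, and prove normality under a condition that balances effective resistance against the spectral gap. Our setting is not a linear exponential family. It allows edge probabilities near $0$, $1/2$ and $1$ in the same network, and needs no balancing condition.

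Several of our tools have precedents. Ratios of counts go back to Choppin (1968) for the Rasch model, and were used for networks by Chang et al. (2024), Feng, Jin, Tian and Yan (2026), and Feng, Tian and Yan (2026). Removing bias through higher-order expansions evaluated on independent data is developed by Robins et al. (2008), Koltchinskii and Li (2023), Bonhomme et al. (2024, 2026), and Chang and Kuchibhotla (2026). Our correction adapts this idea to folds with different designs. The level-set analysis of electrical flows follows Kelner and Maymounkov (2009); see Chen (2023) and Han et al. (2026) for the role of such flows in ranking. Lemma 8 is a block version of the reciprocal-degree approximations in Yan et al. (2016) and Han et al. (2026).

**Organization of the paper.** Section 2 describes the model and the estimate, Section 3 states the upper and lower bounds, and Section 4 applies them to node ranking. Section 5 discusses what remains open. All proofs are in the appendices.

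We write $\ell=\log n$ and take $n$ large. An event holds with high probability (w.h.p.) if its probability is $1-O(n^{-D})$, where $D$ is any constant fixed in advance. The constants $c_0,C$, and those in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $D$ and on the bound $\bar\kappa$ below. For symmetric matrices, $\lesssim$ and $\asymp$ refer to the semidefinite order.

## 2 Proposed method

Let $\mathcal E=\{(i,j)\in[n]^2:i\ne j\}$. We observe independent signs $y_e\in\{1,0,-1\}$ for $e=(i,j)\in\mathcal E$.

### 2.1 Signed $\beta$-model

Put $p=p(m)=1/(1+e^{-m})$ and $q=q(m)=1-p$. The law of $y_{ij}$ is $P(\cdot\mid m_{ij},\kappa_i)$, where $m_{ij}=\alpha_i+\beta_j$ and
$$
P(1\mid m,\kappa)=p(1-\kappa q),\quad P(0\mid m,\kappa)=q(1+\kappa-2\kappa q),\quad P(-1\mid m,\kappa)=\kappa q^2. \tag{1}
$$
We set $\beta_n=0$ and $\theta=(\alpha_1,\dots,\alpha_n,\beta_1,\dots,\beta_{n-1})^\top$. The $\kappa_i$ are arbitrary numbers in $[0,\bar\kappa]$, where $\bar\kappa\in(0,1)$ is a given constant. Stars mark true values, and $p_e=p(m_e^*)$, $q_e=q(m^*_e)$.

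We study two settings.

- **Setting I.** A deterministic vector $\kappa\in[0,\bar\kappa]^n$ with $\|\kappa-\kappa^*\|_\infty\le\varepsilon$ is supplied.
- **Setting II.** The vector $\kappa^*$ is unknown. In formulas common to both settings, we then put $\varepsilon=0$.

### 2.2 Initial estimation

Define
$$
A(y)=1_{\{y=1\}},\qquad B(y;\kappa)=\frac{1_{\{y=0\}}+(1-\kappa)1_{\{y=-1\}}}{1+\kappa}.
$$
Under (1),
$$
\mathbb EA=p(1-\kappa q),\qquad \mathbb EB=q(1-\kappa q). \tag{2}
$$
Thus $A$ and $B$ are nonnegative statistics whose means have ratio exactly $e^m$.

Let $E_0$ contain each pair independently with probability $\pi$. Put $A_{ij}=A(y_{ij})$ and $B_{ij}=B(y_{ij};\kappa_i)$ on $E_0$, and set both to zero elsewhere. The initial estimate $\check\theta$ is defined by $\check\beta_n=0$ and
$$
\check\beta_j=\log\frac{\sum_iA_{ij}B_{in}}{\sum_iB_{ij}A_{in}}\quad(j<n),\qquad \sum_j\big\{A_{ij}\,q(\check\alpha_i+\check\beta_j)-B_{ij}\,p(\check\alpha_i+\check\beta_j)\big\}=0. \tag{3}
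$$
The equation for $\check\alpha_i$ is monotone in one variable.

### 2.3 Corrected one-step estimation

Let $K=\lceil\ell\rceil$. Assign each pair independently and uniformly to one of the folds $E_{-1},E_0,E_1,\dots,E_K$, and put $E_*=E_1\cup\dots\cup E_K$. The first two folds provide $(\check\theta,\check\kappa)$. In Setting I, $\check\kappa=\kappa$ and $\check\theta$ is given by (3). In Setting II, both are constructed in Appendix D.

We index the law of $y_{ij}$ by
$$
\gamma_{ij}=m_{ij}\ \text{ in Setting I},\qquad \gamma_{ij}=(m_{ij}-\nu_i,\ \nu_i)\ \text{ in Setting II},\qquad \nu_i=\log(1+\kappa_i).
$$
The second choice separates two scales of information. For large $m$, the frequency of zeros reveals $m-\nu$, while $\nu$ itself must be learned from the much rarer negative edges.

Let $\mathcal V$ be the space of arrays $x=(x_e)_{e\in\mathcal E}$ of the form $x_{ij}=(a_i+b_j,z_i)$ with $b_n=0$. For such an array, put
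$$
\vartheta(x)=(a_1+z_1,\dots,a_n+z_n,b_1,\dots,b_{n-1})^\top.
$$
In Setting I, second coordinates are omitted throughout and $z_i=0$. The array $\delta=\gamma^*-\check\gamma$ lies in $\mathcal V$, and $\theta^*=\check\theta+\vartheta(\delta)$.

Let $\dot l(y;\gamma)$ and $I(\gamma)$ be the score and information of one edge. In Setting I they use the supplied $\kappa_i$, and are defined by continuity if $\kappa_i=0$. Put $\psi=I^{-1}\dot l$, $\check I_e=I(\check\gamma_e)$, and
$$
X_e=\psi(y_e;\check\gamma_e),\qquad F_e(x)=x-\sum_yP(y\mid\check\gamma_e+x)\,\psi(y;\check\gamma_e).
$$
The function $F_e$ is known and analytic, with $F_e(0)=0$ and $F_e'(0)=0$. We let $F$ act on arrays entry by entry, and write its Taylor series as $F(x)=\sum_{r\ge2}F_r(x,\dots,x)$ with $F_r$ symmetric and $r$-linear.

For any array $x$, define
$$
\Pi x=\operatorname*{arg\,min}_{x'\in\mathcal V}\ \sum_{e\in E_*}(x_e-x'_e)^\top\check I_e(x_e-x_e'). \tag{4}
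$$
Define $\Pi_k$ in the same way, with $E_k$ in place of $E_*$ and the diagonal part of $\check I_e$ in place of $\check I_e$.

An ordinary scoring step estimates $\delta$ by $\Pi X$. When $\varepsilon=0$, its conditional bias is $-\Pi F(\delta)$. We estimate $F(\delta)$ by a series in which no product uses a fold twice. For integer intervals $T\subseteq[1,K]$, let $Z_{\{k\}}=\Pi_kX$ and, when $|T|\ge2$,
$$
Q_T=\sum_{r\ge2}\ \sum_{T_1,\dots,T_r}F_r(Z_{T_1},\dots,Z_{T_r}),\qquad Z_T=\Pi_{\min T}\,Q_T. \tag{5}
$$
The inner sum runs over the partitions of $T$ into $r$ consecutive nonempty intervals. The final estimate is
$$
\widehat F=\sum_{k=2}^KQ_{[1,k]},\qquad \widehat\delta=\Pi(X+\widehat F),\qquad \widehat\theta=\check\theta+\vartheta(\widehat\delta). \tag{6}
$$
If any step is undefined, we set $\widehat\theta=0$.

At each edge, $F_r(x_1,\dots,x_r)$ is a linear function of the coefficients of the polynomial $\zeta\mapsto\prod_kx_k^\top\zeta$. The sums in (5) can therefore be accumulated by recursion on the last interval. Computing (6) takes $O(K^2)$ least squares fits and $n^2K^{O(1)}$ further operations.

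## 3 Asymptotic theory

Let $\Delta$ be the diameter of the set $\{\alpha_i^*:i\in[n]\}\cup\{-\beta_j^*:j\in[n]\}$, and define
$$
\lambda=ne^{-\Delta},\qquad s_i=\sum_{j\ne i}q_{ij}^2,\qquad s=\min_is_i.
$$
If $\|\theta^*\|_\infty\le L$, then $\lambda\ge ne^{-2L}$ and $s\gtrsim ne^{-4L}$. These quantities also describe sparse networks. If the $\beta_j^*$ are bounded and $\alpha_i^*=\log(d_n/n)+O(1)$ with $d_n\le n$, then the expected positive degrees and $\lambda$ are of order $d_n$, and $s\asymp n$.

Let $u_i$ and $u_{n+j}$, for $i,j\in[n]$, be the Fisher informations for $\alpha_i$ and $\beta_j$ when all other parameters are known. The covariance matrix in Zhang and Wang (2025) is
$$
\mathbf H=\operatorname{diag}(u_1^{-1},\dots,u_{2n-1}^{-1})+u_{2n}^{-1}\,\iota\iota^\top,\qquad \iota=(\mathbf 1_n^\top,-\mathbf 1_{n-1}^\top)^\top.
$$
Let $I_e^*$ be the information of edge $e$ at the true parameters. For nonzero $g\in\mathbb R^{2n-1}$, put
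$$
\sigma_g^2=\max_{0\ne x\in\mathcal V}\frac{\{g^\top\vartheta(x)\}^2}{\sum_{e\in\mathcal E}x_e^\top I^*_ex_e},\qquad \widehat\sigma_g^2=\max_{0\ne x\in\mathcal V}\frac{\{g^\top\vartheta(x)\}^2}{\sum_{e\in E_*}x_e^\top\check I_ex_e}. \tag{7}
$$
Thus $\sigma_g^2$ is the Cramér–Rao bound for $g^\top\theta$ in the setting at hand. In Setting II, information bounds at $\kappa_i^*=0$ are understood as limits. These exist because only the diagonal information for $\kappa_i$ diverges as $\kappa_i\downarrow0$.

We begin with the initial estimate.

**Theorem 1.** *Suppose $r_n=\pi^{-1}\sqrt{\ell/\lambda}+\varepsilon\le c_0$ for a sufficiently small $c_0$. Then w.h.p., simultaneously for all $\kappa\in[0,\bar\kappa]^n$ with $\|\kappa-\kappa^*\|_\infty\le\varepsilon$, the estimate (3) exists and $\|\check\theta-\theta^*\|_\infty\lesssim r_n$.*

With $\pi=1$ and known $\kappa^*$, this gives uniform consistency whenever $ne^{-2L}/\log n\to\infty$. The next theorem adds efficiency.

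**Theorem 2.** *In Setting I, suppose $\lambda\ge\ell^{11}$ and $\varepsilon\le n^{-1/2}\ell^{-4}$.*

*(a) W.h.p., $|\widehat\theta_v-\theta_v^*|\lesssim\sqrt{\mathbf H_{vv}\,\ell}\lesssim\sqrt{\ell/\lambda}$ for all $v\in[2n-1]$.*

*(b) For any index set $S$ of fixed size, $\mathbf H_{S,S}^{-1/2}(\widehat\theta-\theta^*)_S$ converges in distribution to a standard normal vector.*

*(c) If $\varepsilon=0$, then for every $g\ne0$,*
$$
\sup_{t\in\mathbb R}\Big|\Pr\big\{g^\top(\widehat\theta-\theta^*)\le t\sigma_g\big\}-\Phi(t)\Big|\lesssim\frac1{\log n}. \tag{8}
$$

The condition on $\lambda$ holds for every $c<1/2$. The condition on $\varepsilon$ includes the tolerance of Zhang and Wang (2025), which is $O(n^{-0.7}\ell)$ in their range.

A different estimate is needed to reach $c<1/2$. Their initial equations require
$$
\sum_{j\ne i}(y_{ij}+\kappa_i)=(1+\kappa_i)\sum_{j\ne i}p(\alpha_i+\beta_j)>0\quad\text{for all }i.
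$$
Let all coordinates of $\theta^*$ equal $-\ell/4$, and let $\kappa_i=\kappa_i^*=\bar\kappa$. The left sides are then independent, with means $O(\sqrt n)$ and variances of order $n$. By the Berry–Esseen theorem, each is negative with probability bounded away from zero. So those equations have no solution, with probability tending to one.

We now turn to unknown $\kappa^*$. Call node $i$ *regular* if
$$
\kappa_i^*s_i+s_i^2/u_i\ge\ell^5.
$$
The first term is the expected number of negative edges sent by $i$. When $s\ge\ell^{13}$, every node with $\kappa_i^*\ge\ell^{-8}$ is regular. Since $u_i\lesssim n$, all nodes are regular for every $\kappa^*$ if $c<1/8$, and also in the sparse networks described above.

Let $\widetilde u_i^{-1}$ be the Cramér–Rao bound for $\alpha_i$ when only $(\alpha_i,\kappa_i)$ is unknown. Let $\widetilde{\mathbf H}$ be $\mathbf H$ with $\widetilde u_i$ in place of $u_i$ for $i\le n$.

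**Theorem 3.** *In Setting II, suppose $\lambda\ge\ell^{11}$ and $s\ge\ell^{13}$.*

*(a) W.h.p., $\|\widehat\theta-\theta^*\|_\infty\lesssim\sqrt{\ell/\min(\lambda,s)}$.*

*(b) Let $S$ index a fixed number of coordinates, each an in-status or the out-status of a regular node. Then $\widetilde{\mathbf H}_{S,S}^{-1/2}(\widehat\theta-\theta^*)_S$ converges in distribution to a standard normal vector.*

*(c) The bound (8) holds for every $g\ne0$ such that $g_i=0$ for all nonregular $i\in[n]$.*

The conditions on $\lambda$ and $s$ hold for every $c<1/4$. The in-status blocks of $\widetilde{\mathbf H}$ and $\mathbf H$ coincide. For out-statuses, the cost of not knowing $\kappa^*$ is as follows.

**Proposition 1.** *For every $i\in[n]$, $\widetilde u_i^{-1}-u_i^{-1}\asymp\kappa_i^*/s_i$.*

The relative cost is thus of order $\kappa_i^*u_i/s_i$, which tends to zero in the sparse networks above when $d_n=o(n)$. The cost also disappears when the $\kappa_i^*$ follow a few patterns, as in the two-pattern model of Zhang and Wang (2025).

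**Theorem 4.** *Under the conditions of Theorem 3, suppose that distinct values among the $\kappa_i^*$ differ by at least $\ell^{-2}$, and that each value is shared by at least $n\ell^{-4}$ nodes. The values, their number and the memberships are unknown. Then the pooled estimate of Appendix D satisfies conclusions (a) and (b) of Theorem 2.*

Finally, the rates and ranges are optimal.

**Theorem 5.** *There is $c_0>0$ such that the following hold for every $L\ge1$ and every estimate $\bar\theta$.*

*(a) For any known $\kappa^*$,*
$$
\sup_{\|\theta^*\|_\infty\le L}\Pr\Big\{\|\bar\theta-\theta^*\|_\infty\ge c_0\min\big(1,e^{L}\sqrt{\ell/n}\big)\Big\}\ge\frac12.
$$

*(b) If $\kappa^*$ is unknown and the supremum also runs over $\kappa^*$, the same holds with $e^{2L}$ in place of $e^L$. It suffices to consider vectors $\kappa^*$ taking two values, each on at least $n/3$ nodes. For $L\ge\ell/4$, these values can be taken to be distinct constants.*

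In particular, uniform consistency is impossible at $c=1/2$ in Theorem 2, and at $c=1/4$ in Theorems 3 and 4.

## 4 Inference for node ranking

### 4.1 Pairwise comparison

A comparison of two nodes, or of the average statuses of two groups, is a linear functional $g^\top\theta^*$.

**Corollary 1.** *Under the conditions of Theorem 2(c) or Theorem 3(c), the interval $g^\top\widehat\theta\pm\Phi^{-1}(1-\alpha/2)\,\widehat\sigma_g$ covers $g^\top\theta^*$ with probability $1-\alpha+O(1/\log n)$.*

### 4.2 Multiple comparison

Consider $N\le n^2$ null hypotheses $g_k^\top\theta^*=0$, of which $N_0$ are true. Fix $\alpha\in(0,1)$, and put
$$
P_k=2\big\{1-\Phi(|g_k^\top\widehat\theta|/\widehat\sigma_{g_k})\big\},\qquad t_0=\frac{\alpha}{N\sum_{r\le N}1/r}.
$$
The procedure of Benjamini and Yekutieli (2001) finds the largest $r$ with $P_{(r)}\le rt_0$ and rejects the hypotheses with the $r$ smallest p-values. If there is no such $r$, it rejects nothing.

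**Corollary 2.** *Under the conditions of Theorem 2(c), $\mathrm{FDR}\le\{1+o(1)\}\,\alpha N_0/N$.*

All pairs of nodes may therefore be compared at once. Theorem 4 of Zhang and Wang (2025) requires, in particular, $N_0=o(\sqrt n/\ell^2)$.

## 5 Conclusion

The signed $\beta$-model has two estimation thresholds. Information about the statuses can be as small as $ne^{-2L}$, which gives $c=1/2$. Information that separates an out-status from an unknown sparsity parameter can be as small as $ne^{-4L}$, which gives $c=1/4$. A corrected one-step estimate reaches both thresholds.

The powers of $\log n$ in Theorems 2–4 have not been optimized, and we have not studied finite-sample performance. We assume that the $\kappa_i$ are bounded away from one. For out-statuses of nonregular nodes, Theorem 3 gives a rate but no limit law.

## Appendix A: notations and necessary lemmas

Triples list values at $y=1,0,-1$, in that order. In Lemma 1, $\dot l=(\dot l_1,\dot l_2)$, $I$ and $\psi$ refer to Setting II. The score and information of Setting I are $\dot l_1$ and $I_{11}$.

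**Lemma 1.** *For all $m\in\mathbb R$ and $0<\kappa\le\bar\kappa$,*
$$
|\dot l_1|\lesssim(q,p,p),\quad |\dot l_2|\lesssim\Big(q,q,\frac1\kappa\Big),\quad |\psi_1|\lesssim\Big(\frac1p,\frac1q,\frac1q\Big),\quad |\psi_2|\lesssim\Big(\kappa,\frac\kappa q,\frac1{q^2}\Big). \tag{9}
$$
*Moreover, $I\asymp\operatorname{diag}(pq,q^2/\kappa)$ and $|I_{12}|\lesssim pq^2$. The bounds on $\dot l_1$ and $I_{11}$ also hold at $\kappa=0$.*

We have $p_eq_e\ge e^{-\Delta}/4$, so $\lambda\lesssim u_v\lesssim n$ for all $v$. If $a,b\in\mathbb R^n$ are shifted so that $\sum a_i=\sum b_j$, expanding the square gives $\sum_{i\ne j}(a_i+b_j)^2\ge(n-2)(\|a\|_2^2+\|b\|_2^2)$. For this normalization,
$$
\sum_{i\ne j}p_{ij}q_{ij}(a_i+b_j)^2\gtrsim\lambda(\|a\|_2^2+\|b\|_2^2). \tag{10}
$$

**Lemma 2.** *Suppose $\lambda\ge\ell^{11}$, and let $E$ contain each pair independently with probability $\pi\ge1/(K+2)$. The following hold w.h.p.*

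*(a) For all $a,b$, the sum $\sum_Ep_{ij}q_{ij}(a_i+b_j)^2$ lies between $\pi/2$ and $2\pi$ times the same sum over $\mathcal E$. If $s\ge\ell^{13}$, then also $\pi s_i/2\le\sum_{j:(i,j)\in E}q_{ij}^2\le2\pi s_i$ for all $i$.*

*(b) For all weights $\omega_e\asymp p_eq_e$ and all scalar arrays $x$, the weighted least squares fit of $a_i+b_j$ to $x$ on $E$ satisfies $\max_{\mathcal E}|a_i+b_j|\lesssim\ell^3\max_e|x_e|$.*

**Lemma 3.** *Under the conditions of Theorem 3, let $\tau_i=\ell^3/s_i$. W.h.p., the estimates of Appendix D satisfy $\|\check\theta-\theta^*\|_\infty\lesssim\ell^{-4}$ and, for all $i$,*
$$
\check\kappa_i\asymp\kappa_i^*+\tau_i,\qquad |\check\kappa_i-\kappa_i^*|\lesssim\ell^{-4}\kappa_i^*+\sqrt{\kappa_i^*\tau_i}+\tau_i.
$$

For the remaining lemmas, assume the conditions of Theorem 2 or 3. Put $\lambda_0=\lambda$ in Setting I and $\lambda_0=\min(\lambda,s)$ in Setting II. We condition on the fold assignment and on the data in $E_{-1}\cup E_0$. We work on the event that Lemma 2 holds for every fold and for $E_*$, and that Theorem 1 (Setting I) or Lemma 3 (Setting II) holds. The $X_e$, $e\in E_*$, are then independent, while $\delta$, $F$, $\Pi$ and $\Pi_k$ are fixed.

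For arrays, define
$$
\|x\|_\infty=\max_{i\ne j}\max\Big\{|x_{ij}^{(1)}|,\frac{|x_{ij}^{(2)}|}{\sqrt{\check\kappa_i}}\Big\},\qquad \|x\|_W^2=\sum_{i\ne j}\Big\{p_{ij}q_{ij}|x_{ij}^{(1)}|^2+\frac{q_{ij}^2}{\check\kappa_i}|x^{(2)}_{ij}|^2\Big\}.
$$
For a linear functional $\Lambda$, let $\|\Lambda\|_*$ be the supremum of $|\Lambda x|/\|x\|_W$ over its domain.

Theorem 1 and Lemma 3 give $\|\delta\|_\infty\lesssim\ell^{-4}$. So the initial and true values of $p$ and $q$ agree up to constant factors. In Setting II, also $s_i\check\kappa_i\gtrsim\ell^3$. For $x\in\mathcal V$, (10) gives
$$
|x_{ij}^{(1)}|\lesssim\lambda^{-1/2}\|x\|_W,\qquad |x_{ij}^{(2)}|\le(\check\kappa_i/s_i)^{1/2}\|x\|_W. \tag{11}
$$

The second coordinate of $\Pi_kx$ is a weighted row average. Hence Lemmas 1 and 2 give, with $\Gamma=C\ell^3$,
$$
\|\Pi_kx\|_\infty\le\Gamma\|x\|_\infty,\qquad \|\Pi_kx\|_W\lesssim\sqrt\ell\,\|x\|_W,\qquad \|\Pi x\|_W\lesssim\|x\|_W. \tag{12}
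$$
In Setting I, the first bound also holds for $\Pi$.

The derivatives of (1) in $m$ and $\kappa$ are bounded by $C(p,q,q)$. By Lemma 1, therefore,
$$
\mathbb EX=\delta-F(\delta)+\eta\quad\text{on }E_*,\qquad \|\eta\|_\infty\lesssim\varepsilon. \tag{13}
$$

**Lemma 4.** *Let $\|\cdot\|$ be either $\|\cdot\|_\infty$ or $\|\cdot\|_W$. For all $r\ge2$ and all complex arrays,*
$$
\|F_r(x_1,\dots,x_r)\|\le C^r\|x_1\|\prod_{k\ge2}\|x_k\|_\infty.
$$

**Lemma 5.** *Let $\Lambda$ be a fixed linear functional on $\mathcal V$ with $\|\Lambda\|_*\le1$.*

*(a) W.h.p., $|\Lambda\Pi_k(X-\mathbb EX)|\lesssim\ell$.*

*(b) The variable $\Lambda\Pi(X-\mathbb EX)$ is a sum of independent centered terms with total variance $O(1)$. The terms are $O(\lambda^{-1/2})$ in Setting I and $O(\ell^{-3/2})$ in Setting II. W.h.p., the sum is $O(\sqrt\ell)$.*

**Lemma 6.** *There is a decomposition $\widehat F-F(\delta)=R+R'$ with $\|R'\|_\infty\lesssim\varepsilon$ such that, for each fixed linear functional $\Lambda$ on arrays, $|\Lambda R|\lesssim\ell^{-3}\|\Lambda\|_*$ w.h.p.*

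Write $\Lambda_gx=g^\top\vartheta(x)$ and $S_g=\Lambda_g\Pi(X-\mathbb EX)$. By Lemmas 1 and 2, $\widehat\sigma_g\asymp\|\Lambda_g\|_*$.

**Lemma 7.** *Let $g\ne0$ be arbitrary in Setting I, and as in Theorem 3(c) in Setting II. Then both $\operatorname{var}(S_g)$ and $\widehat\sigma_g^2$ equal $\{1+O(\ell^{-1})\}\sigma_g^2$. In Setting I, moreover, $\operatorname{var}(S_g)=\{1+O(\ell^{-4})\}\widehat\sigma_g^2$.*

**Lemma 8.** *If $g$ has a bounded number of nonzero entries, then $\sigma_g^2=\{1+o(1)\}g^\top\mathbf Hg$ in Setting I and $\sigma_g^2=\{1+o(1)\}g^\top\widetilde{\mathbf H}g$ in Setting II, uniformly in $g$.*

## Appendix B: main proofs

**Proof of Theorem 1.** Replacing $\kappa^*$ by $\kappa$ multiplies each $B_{ij}$ by a factor in $[e^{-C\varepsilon},e^{C\varepsilon}]$. So concentration is needed only at $\kappa^*$. By Chernoff's inequality, a sum of independent $[0,1]$-valued variables with mean $M\ge C\ell$ has relative error $O(\sqrt{\ell/M})$ w.h.p.

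By (2), the means of the numerator and denominator in (3) have ratio $e^{\beta_j^*}$. For $\{m,m'\}=\{m_{ij}^*,m_{in}^*\}$,
$$
p(m)q(m')\ge\tfrac14\exp\{-\max(|m|,|m'|,|m-m'|)\}\ge\tfrac14e^{-\Delta}.
$$
Both means are thus at least of order $\pi^2\lambda$, and $\|\check\beta-\beta^*\|_\infty\lesssim r_n$ w.h.p.

Next, with $B_{ij}$ evaluated at $\kappa_i^*$, let
$$
G_+(t)=\sum_jA_{ij}q(m_{ij}^*+t),\qquad G_-(t)=\sum_jB_{ij}p(m^*_{ij}+t).
$$
By (2), $\mathbb EG_-(t)=e^t\,\mathbb EG_+(t)$. Both means are at least of order $\pi\lambda$ for $|t|\le1$. Hence, for each such $t$, $\log\{G_-(t)/G_+(t)\}=t+O(r_n)$ w.h.p. Take $t=\pm C'r_n$ with $C'$ large. By monotonicity, the equation for $\check\alpha_i$ changes sign between the two points $\alpha_i^*\pm(C'r_n+\|\check\beta-\beta^*\|_\infty)$, for every admissible $\kappa$. A union bound over $i$ finishes the proof. ∎

**Proof of Theorems 2 and 3.** Since $\Pi\delta=\delta$, (13) and Lemma 6 give
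$$
\widehat\delta-\delta=\Pi(X-\mathbb EX)+\Pi R+\Pi(R'+\eta). \tag{14}
$$
The last term vanishes in Setting II. In Setting I, each coordinate of $\vartheta(x)$ is a signed sum of at most three entries of $x$. Apply Lemma 6 to $\Lambda_g\Pi$ and use (12). For every fixed $g$, w.h.p.,
$$
g^\top(\widehat\theta-\theta^*)=S_g+O\big(\ell^{-3}\widehat\sigma_g+\ell^3\varepsilon\|g\|_1\big). \tag{15}
$$

For part (c) of both theorems, $\varepsilon=0$. By Lemmas 5(b) and 7 and the Berry–Esseen theorem, $S_g/\sigma_g$ is within $O(1/\ell)$ of the standard normal law in Kolmogorov distance. Then (15) gives (8) conditionally. The bounds are uniform on the conditioning event, so (8) also holds unconditionally.

Now let $g$ have a bounded number of nonzero entries. In Setting I, Lemma 8 gives $\sigma_g\gtrsim\|g\|_2/\sqrt n$, so $\ell^3\varepsilon\|g\|_1=O(\sigma_g/\ell)$. Part (b) of both theorems follows from (15), Lemma 8 and the Cramér–Wold device.

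For part (a), let $g$ be the $v$th coordinate vector. By (15) and Lemma 5(b), $|\widehat\theta_v-\theta_v^*|\lesssim\sqrt\ell\,\widehat\sigma_g$ w.h.p. By (11), $\widehat\sigma_g^2\lesssim1/\lambda_0$. In Setting I, $\widehat\sigma_g^2\asymp\mathbf H_{vv}$ by Lemmas 7 and 8. Take a union bound over $v$. ∎

**Proof of Proposition 1.** Suppose $\kappa_i^*>0$, and let $U=\sum_{j\ne i}I_{ij}^*$ in Setting II. Then $U_{11}=u_i$ and
$$
\widetilde u_i^{-1}=(1,1)U^{-1}(1,1)^\top=u_i^{-1}+(1-U_{12}/U_{11})^2(U^{-1})_{22}.
$$
Lemma 1 gives $(U^{-1})_{22}\asymp\kappa_i^*/s_i$. The scores in (16) below give
$$
I_{11}-I_{12}=(1+\kappa)pq\Big\{1-\frac{(1-\kappa)q}{1-\kappa q}+\frac{2q}{1+\kappa-2\kappa q}\Big\}.
$$
The expression in braces lies in $[1,C]$, so $1-U_{12}/U_{11}\asymp1$. The case $\kappa_i^*=0$ follows by taking the limit. ∎

Theorem 4 is proved in Appendix D.

**Proof of Theorem 5.** We use Fano's inequality in the following form. If $M$ distributions each have Kullback–Leibler divergence at most $\rho$ from a common distribution, every test among them has maximal error probability at least $1-(\rho+\log2)/\log M$. We bound divergences of single edges by their $\chi^2$-divergences.

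(a) Start from the vector $\theta$ with all coordinates equal to $L$. The $i$th alternative lowers $\alpha_i$ by $t=2c_0\min(1,e^L\sqrt{\ell/n})$. Only row $i$ changes. By (9), the log-likelihood ratio of an edge is bounded by $Ct(q,p,p)$, so its divergence is $O(t^2q)$. All edges in the row, except possibly $(i,n)$, have $q\le e^{-2L}$. The total divergence is therefore $O\{t^2(ne^{-2L}+1)\}=O(c_0^2\ell)$. The $n$ alternatives are at sup-norm distance $t$ from each other, and Fano's inequality applies.

(b) Put $t=2c_0\min(1,e^{2L}\sqrt{\ell/n})$, and define $\kappa_-$ by $1+\kappa_-=(1+\bar\kappa)e^{-t}$. For small $c_0$, $\kappa_-\ge\bar\kappa/2$. Use the same $\theta$, with $\kappa_i=\bar\kappa$ for $i\le n/2$ and $\kappa_i=\kappa_-$ otherwise.

For $i\le n/2$, the $i$th alternative lowers both $\alpha_i$ and $\nu_i$ by $t$. This moves node $i$ to the other pattern and keeps every $m_{ij}-\nu_i$ fixed. The relevant score is thus $\dot l_2$, which is bounded by $C(q,q,1)$ along the path. Each edge has divergence $O(t^2q^2)$, and the total is $O\{t^2(ne^{-4L}+1)\}=O(c_0^2\ell)$. Fano's inequality applies again. If $L\ge\ell/4$, then $t=2c_0$, so $\kappa_-$ is a constant. ∎

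**Proof of Corollaries 1 and 2.** Corollary 1 follows from (8) and Lemma 7.

For Corollary 2, we use Cramér's theorem for bounded summands (Feller, 1943). If $S$ has variance one and is a sum of independent centered terms bounded by $b_n$, then $\Pr(S>x)/\{1-\Phi(x)\}\to1$ uniformly on any range $0\le x\le x_n$ with $(1+x_n^3)b_n\to0$.

By (15) and Lemmas 5 and 7, a null statistic $g_k^\top\widehat\theta/\widehat\sigma_{g_k}$ equals $\{1+O(\ell^{-4})\}S+O(\ell^{-3})$ w.h.p., for such an $S$ with $b_n\lesssim\ell^{-11/2}$. Take $x_n=3\sqrt\ell$. It follows that $\Pr(P_k\le t)\le\{1+o(1)\}t$, uniformly over true nulls and $t\ge n^{-3}$. Note that $t_0\ge n^{-3}$.

If hypothesis $k$ is among $r$ rejections, then $P_k\le rt_0$. Summation by parts bounds the contribution of a true null to the FDR by
$$
\sum_{r<N}\frac{\Pr(P_k\le rt_0)}{r(r+1)}+\frac{\Pr(P_k\le Nt_0)}N\le\{1+o(1)\}\,t_0\sum_{r\le N}\frac1r=\{1+o(1)\}\frac\alpha N.
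$$
Sum over the true nulls. ∎

## Appendix C: proof of lemmas

**Proof of Lemma 1.** Let $D_1=1-\kappa q$ and $D_0=1+\kappa-2\kappa q$. Both are at least $1-\bar\kappa$. Differentiating (1) gives
$$
\dot l_1=\Big(q+\frac{\kappa pq}{D_1},\,-p+\frac{2\kappa pq}{D_0},\,-2p\Big),\qquad \dot l_2=\dot l_1+(1+\kappa)\Big(-\frac q{D_1},\,\frac{1-2q}{D_0},\,\frac1\kappa\Big). \tag{16}
$$
The middle entry of $\dot l_2$ is smooth in $(q,\kappa)$ and vanishes at $q=0$. This proves the bounds on the scores. They imply $|I_{12}|\lesssim pq^2$ and $I\lesssim\operatorname{diag}(pq,q^2/\kappa)$.

We claim that
$$
\psi_2=\frac1{1-\kappa}\Big\{\frac{1_{\{y=-1\}}}{q^2}-\frac{2\kappa(1-y)}{(1+\kappa)q}+\kappa\Big\},\qquad \psi_1=\frac1{1-\kappa q}\Big\{\frac Ap-\frac Bq+\kappa q\,\psi_2\Big\}. \tag{17}
$$
Let primes denote values at $\gamma+x$, and put $\chi=q'/q$. Using (2) and $\mathbb E'(1-y)=(1+\kappa')q'$, the functions in (17) satisfy
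$$
\begin{aligned}
\mathbb E'\psi_2&=\frac{\kappa'\chi^2-2\kappa e^{x^{(2)}}\chi+\kappa}{1-\kappa},\\
\mathbb E'\psi_1&=\frac{(1-\kappa'q')p'}{(1-\kappa q)p}\big(1-e^{-x^{(1)}}\big)+\frac q{1-\kappa q}\Big\{\kappa\,\mathbb E'\psi_2-\frac{\kappa'(\kappa'-\kappa)}{1+\kappa}\chi^2\Big\}.
\end{aligned} \tag{18}
$$
Since $1+\kappa'=(1+\kappa)e^{x^{(2)}}$, these give $\mathbb E'\psi=x+O(|x|^2)$. So $\mathbb E\psi=0$ and $\mathbb E\psi\dot l^\top$ is the identity. Centered functions on three points form a two-dimensional space, and hence $\psi=I^{-1}\dot l$, as claimed.

The bounds on $\psi$ are read from (17). They imply $I^{-1}=\mathbb E\psi\psi^\top\lesssim\operatorname{diag}\{1/(pq),\kappa/q^2\}$, which is the lower bound on $I$. The statements at $\kappa=0$ follow by continuity. ∎

**Proof of Lemma 2.** (a) We use the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1). A sum of independent positive semidefinite $M\times M$ matrices of norm at most $\rho$, whose mean is $\pi$ times the identity, has spectrum in $[\pi/2,2\pi]$ with probability at least $1-2Me^{-\pi/(8\rho)}$. Apply it to the arrays $(a_i+b_j)$, with the inner product given by the sum over $\mathcal E$. Here $M=2n-1$, and $\rho\lesssim1/\lambda$ by (10). The row sums follow from the scalar inequality.

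(b) View $E$ as a bipartite graph between rows and columns, with conductances $\omega_e$. It is connected by (a). By the normal equations, the fitted value at $(i_0,j_0)$ is $\sum_Ef_ex_e$, where $f_{ij}=\omega_{ij}(\phi_i-\phi'_j)$ is the unit electrical flow from row $i_0$ to column $j_0$. Here $\phi_i$ and $\phi'_j$ are the row and column potentials. We must show $\sum_E|f_e|\lesssim\ell^3$.

Consider the set of vertices with potential greater than $t$, or at least $t$. Every edge leaving this set carries flow outward, and the net outflow is at most one. Thus each such level cut carries total absolute flow at most one. Taking $t$ to be the potential of a vertex shows that the edges at any vertex carry total absolute flow at most two.

Group the rows by $\lfloor\alpha_i^*\rfloor$. As $\Delta\le\ell$, there are $O(\ell)$ classes. It suffices to show that the edges at each class $\mathcal C$ carry flow $O(\ell^2)$. This is immediate if $M=|\mathcal C|\le C'\ell^2$, so suppose $M>C'\ell^2$ with $C'$ large.

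W.h.p., every column has at most $2\pi M$ neighbors in $\mathcal C$. Fix $\mathcal C'\subseteq\mathcal C$ with $|\mathcal C'|\ge M/2$. A column has fewer than $\pi M/8$ neighbors in $\mathcal C'$ with probability at most $e^{-\pi M/32}$, independently across columns. Put $k=\lceil\ell^2\rceil$. The probability that some $\mathcal C'$ has $k$ such columns is at most $2^Mn^ke^{-k\pi M/32}$, which is smaller than any power of $1/n$. We exclude these events, which do not depend on $\omega$ or on $(i_0,j_0)$.

Let $t$ be a median of $(\phi_i)_{i\in\mathcal C}$, and put $\mathcal C_\pm=\{i\in\mathcal C:\pm(\phi_i-t)\ge0\}$. Call a column good if it has at least $\pi M/8$ neighbors in each of $\mathcal C_+$ and $\mathcal C_-$. There are at most $2k$ other columns, and they carry flow at most $4k$.

For a fixed column $j$, the conductances $\omega_{ij}$, $i\in\mathcal C$, agree up to a constant factor. If $j$ is good, a constant fraction of its edges to $\mathcal C$ go to the opposite side of the level $t$. The bound on the two level cuts at $t$ therefore gives
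$$
\Sigma:=\sum_{i\in\mathcal C}\sum_{j\text{ good}}\omega_{ij}|\phi'_j-t|\lesssim1,
$$
where sums run over edges in $E$. Conservation of flow at row $i$ gives
$$
\Big|\sum_{j\text{ good}}\omega_{ij}(\phi_i-\phi_j')\Big|\le1_{\{i=i_0\}}+\sum_{j\text{ not good}}|f_{ij}|.
$$
Hence $\sum_{i\in\mathcal C}\sum_{j\text{ good}}\omega_{ij}|\phi_i-t|\le\Sigma+1+4k$. The total flow at $\mathcal C$ is at most $2\Sigma+1+8k\lesssim\ell^2$. ∎

Lemma 3 is proved in Appendix D.

**Proof of Lemma 4.** It suffices to treat one edge. Let $p,q,\kappa$ be its initial values, and let $x$ be complex with $|x^{(1)}|\le1/8$ and $|x^{(2)}|\le\sqrt\kappa/8$. The change in $m$ is $t=x^{(1)}+x^{(2)}$, so $|t|\le1/4$ and
$$
q'/q=(q+pe^t)^{-1}=1+O(p),\qquad p'/p=(p+qe^{-t})^{-1}=1+O(q).
$$

In Setting I, the three complexified probabilities are bounded by $C(p,q,q)$. By Lemma 1, $F_e$ is bounded on this disc.

In Setting II, $|\kappa'|\lesssim\sqrt\kappa$, and (18) gives
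$$
\mathbb E'\psi_1=1-e^{-x^{(1)}}+O(q),\qquad \mathbb E'\psi_2=e^{x^{(2)}}-1+O(p\sqrt\kappa).
$$
Divide the second coordinate by $\sqrt\kappa$ in both the domain and the range. By Cauchy's estimate, the Jacobian of $F_e$ on the polydisc of radius $1/16$ has the form
$$
\begin{pmatrix}O(1)&O(q)\\O(p)&O(1)\end{pmatrix}.
$$
It is bounded as an operator in the maximum norm. It is also bounded in the Euclidean norm with weights $(pq,q^2)$, since $q\sqrt{p/q}$ and $p\sqrt{q/p}$ are at most one.

In either setting, normalize $x_2,\dots,x_r$ to have maximum norm one. Apply Cauchy's formula to $F_e'(\sum_{k\ge2}\zeta_kx_k)x_1$ on the circles $|\zeta_k|=1/\{16(r-1)\}$. In both norms, $r!\,F_r(x_1,\dots,x_r)$ is at most $C\{16(r-1)\}^{r-1}$ times the norm of $x_1$. Finally, use $r!\ge(r/e)^r$. ∎

**Proof of Lemma 5.** By Lemma 1, and since $\kappa_i^*\lesssim\check\kappa_i$ in Setting II, $\operatorname{cov}(X_e)\lesssim\check I_e^{-1}$. Also, both $\check I_eX_e$ and $\operatorname{diag}(\check I_e)X_e$ have first coordinate $O(1)$ and second coordinate $O(1/\check\kappa_i)$. By (11), their inner products with $h_e$, for $h\in\mathcal V$, are bounded by
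$$
C\|h\|_W\{\lambda^{-1/2}+(s_i\check\kappa_i)^{-1/2}\}\lesssim\ell^{-3/2}\|h\|_W. \tag{19}
$$
The second term in braces is absent in Setting I.

(a) There is $h\in\mathcal V$ with $\Lambda\Pi_kx=\sum_{E_k}h_e^\top\operatorname{diag}(\check I_e)x_e$ for all $x$. Put $v=\sum_{E_k}h_e^\top\operatorname{diag}(\check I_e)h_e$. By Lemma 2(a),
$$
v=\Lambda h\le\|h\|_W\lesssim\sqrt{\ell v}.
$$
So $v\lesssim\ell$ and $\|h\|_W\lesssim\ell$. The sum has variance $O(\ell)$, and its terms are $O(1)$ by (19). Bernstein's inequality gives (a).

(b) Similarly, $\Lambda\Pi x=\sum_{E_*}h_e^\top\check I_ex_e$ with $\|h\|_W\lesssim1$. Use (19) and Bernstein's inequality. ∎

**Proof of Lemma 6.** Write $Z_k=\Pi_kX$ and $\bar Z_k=\mathbb EZ_k$. The $Z_k$ are independent. By (12), (13) and Lemma 4, $\|\bar Z_k\|_\infty\lesssim\ell^{-4}$. By (11) and Lemma 5(a), $\|Z_k-\bar Z_k\|_\infty\lesssim\ell/\sqrt{\lambda_0}\le\ell^{-4}$ w.h.p.

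*Step 1: a multilinear bound.* Unfolding (5) shows that $Q_{[1,k]}=\mathcal Q_k(Z_1,\dots,Z_k)$ for a fixed $k$-linear map $\mathcal Q_k$. This map is a sum over plane trees with $k$ leaves in which every internal vertex has at least two children. There are at most $16^k$ such trees. Each has at most $2k-2$ edges and at most $k-2$ internal vertices other than the root.

By (12) and Lemma 4, for either norm and any $t\le k$,
$$
\|\mathcal Q_k(x_1,\dots,x_k)\|\le C_1^k\,\Gamma^{k-2}\,\|x_t\|\prod_{t'\ne t}\|x_{t'}\|_\infty, \tag{20}
$$
where $C_1$ is a constant. For $\|\cdot\|_W$, use that norm along the path from leaf $t$ to the root, and the maximum norm elsewhere.

*Step 2: fluctuation.* By independence, $\mathbb EQ_{[1,k]}=\mathcal Q_k(\bar Z_1,\dots,\bar Z_k)$. Therefore
$$
Q_{[1,k]}-\mathbb EQ_{[1,k]}=\sum_{t\le k}\mathcal Q_k(Z_1,\dots,Z_{t-1},Z_t-\bar Z_t,\bar Z_{t+1},\dots,\bar Z_k).
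$$
Condition on $Z_1,\dots,Z_{t-1}$, on the event that their maximum norms are $O(\ell^{-4})$. Applying $\Lambda$ to the $t$th term gives a fixed functional of $Z_t-\bar Z_t$, whose norm is bounded by (20). Lemma 5(a) and a union bound give, w.h.p.,
$$
|\Lambda(\widehat F-\mathbb E\widehat F)|\lesssim\ell\,\|\Lambda\|_*\sum_{k\ge2}kC_1^k\Gamma^{k-2}(C\ell^{-4})^{k-1}\lesssim\ell^{-3}\|\Lambda\|_*.
$$

*Step 3: cancellation of the bias.* For small $\zeta\in\mathbb C$, run (5) with $Z_{\{k\}}$ replaced by
$$
\xi_k(\zeta)=\zeta\delta-\Pi_kF(\zeta\delta).
$$
Denote the results by $\xi_T(\zeta)$ and $Q_T(\zeta)$. Both are $O(\zeta^{|T|})$ as $\zeta\to0$. We claim that, whenever $k+N-1\le K$,
$$
\sum_{t=k+1}^{k+N-1}Q_{[k,t]}(\zeta)=F(\zeta\delta)+O(\zeta^{N+1}),\qquad \sum_{t=k}^{k+N-1}\xi_{[k,t]}(\zeta)=\zeta\delta+O(\zeta^{N+1}). \tag{21}
$$
These are statements about orders of vanishing, with $n$ fixed. The second identity follows from the first by applying $\Pi_k$ and adding $\xi_k$. The first is trivial for $N=1$, and we prove it by induction on $N$.

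Its left side is the sum of $F_r(\xi_{T_1},\dots,\xi_{T_r})$ over $2\le r\le N$ and over consecutive intervals that start at $k$ and have total length at most $N$. Fix $r$, and replace the arguments by $\zeta\delta$ from right to left.

Suppose the last $r-a$ arguments have been replaced, and the remaining intervals have total length at most $N-r+a$. Fix $T_1,\dots,T_{a-1}$, with total length $N'\ge a-1$. The sum over $T_a$ is of the second kind in (21), with length $N-r+a-N'<N$. By induction, replacing it by $\zeta\delta$ causes an error that vanishes to order
$$
N'+(N-r+a-N'+1)+(r-a)=N+1.
$$
After all replacements, we have $\sum_{r=2}^NF_r(\zeta\delta,\dots,\zeta\delta)+O(\zeta^{N+1})$. This proves (21).

Consequently, the analytic function
$$
\Psi(\zeta)=\sum_{k=2}^K\mathcal Q_k\{\xi_1(\zeta),\dots,\xi_k(\zeta)\}-F(\zeta\delta)
$$
vanishes to order at least $K+1$ at zero. On $|\zeta|\le c_0\ell$, with $c_0$ small, Lemma 4 and (12) give $C_1\Gamma\|\xi_k(\zeta)\|_\infty\le1/2$. By (20), $\|\Psi(\zeta)\|_\infty\le1$ on this disc. The Schwarz lemma now gives
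$$
\|\Psi(1)\|_\infty\le(c_0\ell)^{-K-1}\le n^{-2},
$$
and hence $\|\Psi(1)\|_W\lesssim1/n$.

*Step 4: conclusion.* Put $R=\widehat F-\mathbb E\widehat F+\Psi(1)$. Steps 2 and 3 give the required bound on $\Lambda R$. The remainder is
$$
R'=\sum_{k=2}^K\big[\mathcal Q_k(\bar Z_1,\dots,\bar Z_k)-\mathcal Q_k\{\xi_1(1),\dots,\xi_k(1)\}\big].
$$
By (13), $\bar Z_k-\xi_k(1)=\Pi_k\eta$. Telescoping and (20) give $\|R'\|_\infty\lesssim\ell^{-4}\Gamma\varepsilon\lesssim\varepsilon$. ∎

**Proof of Lemma 7.** In Setting II, if some $\kappa_i^*=0$, replace it in $I^*$ by a positive number and let that number decrease to zero. All bounds below are uniform in this limit.

Put $V_e^*=(I_e^*)^{-1}$, $\check V_e=\check I_e^{-1}$ and $V_e^\circ=\operatorname{cov}(X_e)$. For any of these families, write $V[f]=\sum_{E_*}f_e^\top V_ef_e$. Call $f$ feasible if $\sum_{E_*}f_e^\top x_e=\Lambda_gx$ for all $x\in\mathcal V$.

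By the Gauss–Markov theorem, $\widehat\sigma_g^2$ is the minimum of $\check V[f]$ over feasible $f$, and the minimizer $\check f$ satisfies $\operatorname{var}(S_g)=V^\circ[\check f]$. By Lemmas 1 and 2(a), the folds $E_{-1}$ and $E_0$ contribute a fraction $O(1/\ell)$ of the first denominator in (7). Hence $\min_fV^*[f]=\{1+O(1/\ell)\}\sigma_g^2$.

*Setting I.* By (16) and Lemma 1, $I_{11}/(pq)$ is smooth and bounded below for $(q,\kappa)\in[0,1]\times[0,\bar\kappa]$. So $\log I_{11}$ is Lipschitz in $(m,\kappa)$. The true and initial probabilities differ by at most $C\ell^{-4}(p,q,q)$. By (9), the first two moments of the initial score differ by $O(\ell^{-4}pq)$ under these two laws. Thus $V_e^*$, $\check V_e$ and $V_e^\circ$ agree up to factors $1+O(\ell^{-4})$, which proves the claim. This argument uses only that the initial $m_e$ and $\kappa_i$ have errors $O(\ell^{-4})$.

*Setting II.* Consider
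$$
M=\sum_yP(y\mid m',\kappa')\,\psi(y;m,\kappa)\psi(y;m,\kappa)^\top,
$$
with both parameter pairs between the true and initial values. By (17), each value of $\psi$ is the corresponding monomial in (9) times a smooth function of $(q,\kappa)\in[0,1]\times[0,\bar\kappa]$. The same holds for the probabilities, with monomials $(p,q,\kappa q^2)$. The derivatives of $(M_{11},M_{12},M_{22})$ are therefore bounded by
$$
C\Big(\frac1{pq},\frac{\check\kappa_i}q,\frac{\check\kappa_i}{q^2}\Big)\ \text{ in }m,m',\qquad C\Big(\frac1{pq},\frac1q,\frac1{q^2}\Big)\ \text{ in }\kappa,\kappa'.
$$
Also, $\|\mathbb EX\|_\infty\lesssim\ell^{-4}$ on $E_*$, and $d_i:=|\check\kappa_i-\kappa_i^*|\lesssim\ell^{-4}$. It follows that, for $V\in\{V^*,V^\circ\}$ and every $f$,
$$
|V[f]-\check V[f]|\lesssim\ell^{-4}\check V[f]+\mathcal R(f),\qquad \mathcal R(f)=\sum_{(i,j)\in E_*}d_i\frac{(f_{ij}^{(2)})^2}{q_{ij}^2}. \tag{22}
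$$

Now let $V\in\{V^*,\check V\}$, and let $f$ be its feasible minimizer. We show that $\mathcal R(f)\lesssim V[f]/\ell$.

Feasibility requires $\sum_jf_{ij}^{(1)}=\sum_jf_{ij}^{(2)}=g_i$, and places no other restriction on $f^{(2)}$. Given $f^{(1)}$, row $i$ of $f^{(2)}$ thus minimizes
$$
\sum_jV_{ij,22}\Big(f_{ij}^{(2)}+\frac{V_{ij,12}}{V_{ij,22}}f_{ij}^{(1)}\Big)^2
$$
among rows with sum $g_i$. By Lemma 1, $V_{12}/V_{22}=-I_{12}/I_{11}=O(q)$, and $V_{22}\asymp\kappa/q^2$ with $\kappa$ constant along the row. Comparison with the row proportional to $q_{ij}^2$ gives
$$
\sum_j\frac{(f^{(2)}_{ij})^2}{q_{ij}^2}\lesssim\frac{g_i^2}{s_i}+\sum_j(f_{ij}^{(1)})^2.
$$
Hence $\mathcal R(f)\lesssim\ell^{-4}V[f]+\sum_{i\le n}d_ig_i^2/s_i$.

For a regular node, $\kappa_i^*+s_i/u_i\ge\ell^2\tau_i$. Lemma 3 then gives $d_i\lesssim\ell^{-1}(\kappa_i^*+s_i/u_i)$. On the other hand, Lemma 1 and the Cauchy–Schwarz inequality give
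$$
V[f]\gtrsim\sum_{i\le n}g_i^2(1/u_i+\kappa_i^*/s_i).
$$
So $\mathcal R(f)\lesssim V[f]/\ell$.

Applying (22) at the two minimizers shows that $\min V^*[f]$, $\min\check V[f]$ and $V^\circ[\check f]$ agree up to factors $1+O(1/\ell)$. ∎

**Proof of Lemma 8.** In Setting II, assume $\kappa_i^*>0$; the boundary case follows by a limit. Leave $b_n$ free, and use the coordinates $(a_i,z_i/\sqrt{\kappa_i^*})$ for row $i$ and $b_j$ for column $j$. Then $\Lambda_g$ is represented by a vector $\bar g$ whose $b_n$-entry is $\iota^\top g$.

Let $J$ be the information matrix in these coordinates, so that $\sigma_g^2=\bar g^\top J^+\bar g$. Write $J=U+N$, where $U$ is the block diagonal part, with one block $U_v$ for each row or column. Then $h^2:=\bar g^\top U^{-1}\bar g$ equals $g^\top\mathbf Hg$ in Setting I and $g^\top\widetilde{\mathbf H}g$ in Setting II. By (10) and Lemma 1, the eigenvalues of $U$ and the nonzero eigenvalues of $J$ are at least of order $\lambda_0$.

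Put $\phi=U^{-1}\bar g$, so that $\|\phi\|_2\lesssim h/\sqrt{\lambda_0}$. In these coordinates, each edge information matrix is bounded, so its square is at most a constant multiple of itself. The block $\phi_v$ therefore contributes to $N\phi$ a vector of squared length $O(\phi_v^\top U_v\phi_v)$. Only boundedly many blocks are nonzero, so $\|N\phi\|_2=O(h)$.

Since $\bar g=J\phi-N\phi$,
$$
\big|\sigma_g-(\phi^\top J\phi)^{1/2}\big|=O(h/\sqrt{\lambda_0}),\qquad \phi^\top J\phi=h^2+\phi^\top N\phi=h^2\{1+O(\lambda_0^{-1/2})\}.
$$
This proves the lemma. ∎

## Appendix D: estimation of $\kappa$ and asymptotics

The initial estimate in Setting II rests on the identity
$$
\frac{\Pr(y=-1)}{\{\mathbb E(1-y)\}^2}=\frac{\kappa}{(1+\kappa)^2},
$$
which does not involve $m$. We apply it to groups of receivers with nearly equal in-status.

1. Compute the first formula in (3) on $E_0$ with $\kappa=0$. Call the results $\widetilde b_j$, with $\widetilde b_n=0$. Group the columns by $\lfloor\ell^2\widetilde b_j\rfloor$.

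2. For row $i$ and group $G$, consider the pairs $(i,j)\in E_{-1}$ with $j\in G$. Let $n_G$ be their number, $Y_G$ the sum of $1-y_{ij}$, and $M_G$ the number of negative edges. Among groups with $n_G>0$, choose one maximizing $Y_G/\sqrt{n_G}$. Define $\widetilde\kappa_i\in[0,\bar\kappa]$ by
$$
\frac{\widetilde\kappa_i}{(1+\widetilde\kappa_i)^2}=\min\Big\{\frac{n_GM_G}{Y_G^2},\frac{\bar\kappa}{(1+\bar\kappa)^2}\Big\}.
$$

3. Compute $\check\theta$ from (3) on $E_0$ with $\kappa=\widetilde\kappa$.

4. With sums over $j$ such that $(i,j)\in E_0$, put
$$
\check\kappa_i=\min\Big\{\bar\kappa,\ \frac{\ell^2+\sum_j1_{\{y_{ij}=-1\}}}{\sum_jq(\check\alpha_i+\check\beta_j)^2}\Big\}.
$$

**Proof of Lemma 3.** *Step 1.* Let $P_i(b)=P(1\mid\alpha_i^*+b,\kappa_i^*)$ and
$$
f(b)=\log\frac{\sum_{i=1}^nP_i(b)\{1-P_i(0)\}}{\sum_{i=1}^n\{1-P_i(b)\}P_i(0)}.
$$
With $p,q$ evaluated at $\alpha_i^*+b$, we have $P_i=p(1-\kappa_i^*q)\asymp p$ and $1-P_i=q(1+\kappa_i^*p)\asymp q$. The concentration argument of Theorem 1 gives $\widetilde b_j=f(\beta_j^*)+O(\ell^{-4})$ w.h.p. The omitted terms $i=j,n$ cause only a relative error $O(1/\lambda)$.

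Differentiation gives $(\log P_i)'\asymp q$ and $-\{\log(1-P_i)\}'\asymp p$. So $f'$ is comparable to the sum of a weighted average of the $q$'s and a weighted average of the $p$'s. The two sets of normalized weights agree up to constant factors, because
$$
p(\alpha+b)q(\alpha)=e^bq(\alpha+b)p(\alpha).
$$
Since $p+q=1$, it follows that $f'\asymp1$. Thus there are $O(\ell^3)$ nonempty groups, and $\beta^*$ varies by $O(\ell^{-2})$ within each.

*Step 2.* Condition on the folds and on the data in $E_0$. Fix $i$, and let $S_G$ be the sum of $q_{ij}^2$ over the pairs counted by $n_G$. These $q_{ij}$ differ from their average by a relative error $O(\ell^{-2})$. Hence their sum is $\sqrt{n_GS_G}\{1+O(\ell^{-4})\}$. Hoeffding's and Bernstein's inequalities give, w.h.p. and for all groups with $n_G>0$,
$$
\frac{Y_G}{\sqrt{n_G}}=(1+\kappa_i^*)\sqrt{S_G}\{1+O(\ell^{-4})\}+O(\sqrt\ell),\qquad M_G=\kappa_i^*S_G+O(\sqrt{S_G\ell}+\ell).
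$$
By Lemma 2(a), $\sum_GS_G\gtrsim s_i/\ell\ge\ell^{12}$. So some group has $S_G\gtrsim\ell^9$, and by the first formula the selected group does too. For that group,
$$
n_GM_G/Y_G^2=\kappa_i^*/(1+\kappa_i^*)^2+O(\ell^{-4}).
$$
The derivative of $\kappa/(1+\kappa)^2$ is bounded below on $[0,\bar\kappa]$. Therefore $\|\widetilde\kappa-\kappa^*\|_\infty\lesssim\ell^{-4}$.

*Step 3.* Theorem 1 holds simultaneously for all nearby $\kappa$, so it applies to the random vector $\widetilde\kappa$. It gives $\|\check\theta-\theta^*\|_\infty\lesssim\ell^{-4}$.

*Step 4.* Let $S=\sum_{j:(i,j)\in E_0}q_{ij}^2$. Then $S\asymp s_i/\ell$, and so $\ell^2/S\asymp\tau_i$. The denominator of $\check\kappa_i$ is $S\{1+O(\ell^{-4})\}$. By Bernstein's inequality, its numerator is w.h.p.
$$
\ell^2+\kappa_i^*S+O(\sqrt{\kappa_i^*S\ell}+\ell)\asymp\ell^2+\kappa_i^*S.
$$
Division gives both claims about $\check\kappa_i$. Truncation at $\bar\kappa$ preserves them. ∎

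We finally define the pooled estimate of Theorem 4. Link nodes $i$ and $i'$ when $|\check\kappa_i-\check\kappa_{i'}|\le\ell^{-3}$, and call the connected components patterns. Let $\widehat z_i$ be the second coordinate of $\widehat\delta$ in row $i$, and let $\bar\nu_i$ be the average of $\check\nu_{i'}+\widehat z_{i'}$ over the pattern of $i$. Solve (4) again for the array $X+\widehat F$, now with $z_i$ fixed at $\bar\nu_i-\check\nu_i$. If $\bar\delta$ is the solution, the pooled estimate is $\check\theta+\vartheta(\bar\delta)$.

**Proof of Theorem 4.** By Lemma 3, $\|\check\kappa-\kappa^*\|_\infty\lesssim\ell^{-4}$, so the patterns are recovered exactly w.h.p. By the Cauchy–Schwarz inequality, averaging $z_i$ over a pattern $\mathcal B$ is a functional with $\|\Lambda\|_*\le(|\mathcal B|s)^{-1/2}$. Then (14) and Lemmas 5 and 6 give, w.h.p.,
$$
\|\bar\nu-\nu^*\|_\infty\lesssim\sqrt{\frac{\ell}{n\ell^{-4}\cdot\ell^{13}}}=n^{-1/2}\ell^{-4}.
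$$

Put $Y=X+\widehat F$ and $\rho_e=\check I_{e,12}/\check I_{e,11}$. By Lemma 1, $\rho_e=O(1)$. Let $\Pi^\circ$ be the scalar least squares fit on $E_*$ with weights $\check I_{e,11}$. For fixed $z$, the first coordinate of the solution is
$$
\Pi^\circ\{Y^{(1)}+\rho\,(Y^{(2)}-z)\}.
$$
By Lemma 2(b), replacing $\bar\nu$ by $\nu^*$ changes each coordinate of the pooled estimate by $O(n^{-1/2}/\ell)$. This is negligible, because the eigenvalues of $\mathbf H$ are at least of order $1/n$.

After this replacement, the error in the second coordinate is zero. By (13) and Lemma 6, the error in the first is
$$
\Pi^\circ(X^\circ-\mathbb EX^\circ)+\Pi^\circ(R^{(1)}+\rho R^{(2)}),\qquad X_e^\circ=X_e^{(1)}+\rho_eX_e^{(2)}=\frac{\dot l_1(y_e;\check\gamma_e)}{\check I_{e,11}}.
$$
The first term is the leading term of Setting I with supplied vector $\check\kappa$. The proofs of Lemmas 5(b) and 7 for that setting apply, since they need only errors $O(\ell^{-4})$ in the initial values.

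For the second term, note that $\check I_{e,11}(x^{(1)}+\rho_ex^{(2)})^2\le x^\top\check I_ex$. By Lemma 6, this term contributes $O(\ell^{-3}\sigma_g)$ w.h.p. to the error in $g^\top\theta$, where $\sigma_g$ is the bound of Setting I. Thus (15) holds for the pooled estimate as in Setting I, with $\varepsilon=n^{-1/2}\ell^{-4}$. Conclusions (a) and (b) follow as in the proof of Theorem 2. ∎
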